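# Fast Equivariant Linear Layers for Arbitrary Matrix Groups and Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant linear layers can be constructed for any matrix group, but the general construction produces dense matrices, and fast implementations have been found one family at a time. We show that a fast group action is by itself enough to make the layers fast. For completely reducible representations of dimension $n$ on which group elements act in $\mathcal T$ operations, every equivariant layer can be evaluated exactly at the cost it would have in an irreducible basis, plus $O(n\sqrt{\mathcal T}\log^2 n)$. The bound is uniform over all groups and uses no fast matrix multiplication. For a fixed connected reductive Lie group the generators suffice, and in that model the overhead is optimal up to logarithms. We also obtain subquadratic layers from the generators of any matrix group, including for representations that have no irreducible basis.

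## 1. Introduction

Finzi, Welling and Wilson (2021) showed that the equivariant layers of any matrix group can be computed from matrix-vector multiplies (MVMs) with its generators. Their method shortens the search for the layers, but each layer is then applied as a dense matrix. They close by suggesting that this apparent tradeoff between generality and specialization might be overcome.

Existing fast layers rely on knowledge of the particular representation, such as a Fourier basis or a basis of diagrams. A general method has only a routine that applies the group. We ask how much speed can be extracted from that routine. Up to logarithms, the overhead we obtain is the geometric mean of the dense cost $n^2$ and the cost $\mathcal T$ of one MVM.

Our results are the following.

- For any group and any completely reducible representations, we evaluate every equivariant layer with overhead $O(n\sqrt{\mathcal T}\log^2n)$. When the action takes linear time, this is $O(n^{3/2}\log^2 n)$.
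- To do so, we show that $O(\log^2 n)$ MVMs suffice to apply an element of the group algebra whose eigenvalues are as distinct as the representation allows.
- From $N$ generators alone, we reduce the overhead to $O(Nn^{2/3}\log n)$ MVMs and $O(Nn^{1.7})$ operations. This also covers non-reductive groups, provided the input representation is generated by $n^{2/3}$ vectors.
- We prove that some overhead is unavoidable. With generator MVMs it is $\Omega(n\sqrt{\mathcal T})$, already for $\mathrm{SO}(2)$.

## 2. Related Work

Steerable networks keep their features in an irreducible basis, where layers are block diagonal (Cohen and Welling, 2017). Faster algorithms exist for cyclic group channels (Zhao et al., 2026), for tensor products of $\mathrm{SO}(3)$ representations (Xie et al., 2026), and for tensor powers of the classical groups (Pearce-Crump, 2023). The most general fast transform we know is that of Umans (2019). It treats the regular representation of any finite group in $O(|G|^{\omega/2+\epsilon})$ operations, where $\omega$ is the matrix multiplication exponent. Maslen et al. (2015) treat homogeneous spaces using subgroup chains. We know of no earlier subquadratic bound for arbitrary representations.

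Our closest technical predecessor is Eberly et al. (2007), who apply the inverse of a single black box matrix using sparse block Krylov projections. Lemma 2 adapts their idea to eigenbases, using displacement rank (Kailath et al., 1979). De Sa et al. (2018) give nearly linear algorithms for matrices intertwining a single pair of operators, provided those operators are quasiseparable.

Decomposing a matrix algebra by diagonalizing a generic element is standard (Murota et al., 2010). What is new here is that the element can be made cheap to apply. Our products resemble the cubes of Babai (1991). Our Krylov lemma for several generators uses an observation of Flanders (1962), and our first lower bound is an algebraic version of the encoding argument of Yao (1990).

## 3. Background

**Equivariant Layers.** Let $\rho_1,\rho_2$ be representations of $G$ on spaces $V_1,V_2$ of dimension at most $n$, where $n\ge2$. A layer $W$ is equivariant if $W\rho_1(g)=\rho_2(g)W$ for all $g$. We work over $\mathbb C$. Real layers are covered by complexification at a constant factor in cost.

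**Complete Reducibility.** A representation is completely reducible if it is a direct sum of irreducible ones. This holds for all representations of finite and compact groups, and for tensor representations of $\mathrm O(1,3)$, $\mathrm{Sp}(d)$ and $\mathrm{GL}(d)$. Write
$$V_1\cong\bigoplus_\lambda U_\lambda\otimes\mathbb C^{m_\lambda},\qquad V_2\cong\bigoplus_\lambda U_\lambda\otimes\mathbb C^{m'_\lambda},$$
with inequivalent irreducible $U_\lambda$ of dimension $d_\lambda$. By Schur's lemma, the layers in these coordinates are the maps $\bigoplus_\lambda I\otimes\Theta_\lambda$. Direct evaluation takes
$$S=\sum_\lambda d_\lambda m_\lambda m'_\lambda$$
operations. This is what a steerable layer pays, and *overhead* means cost beyond it.

**Cost Model.** As in the literature on fast Fourier transforms, we count the gates of a linear circuit whose constants are computed in advance. An *operation* forms $\alpha y+\beta y'$ from two earlier values. An *MVM* applies one of the supplied matrices to a vector of earlier values and is charged $\mathcal T$, where $n\le\mathcal T\le n^2$.

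With *element access*, the supplied matrices are $\rho_1(g)$ and $\rho_2(g)$ for all $g\in G$. With *generator access*, they are the matrices of $N$ discrete and infinitesimal generators, as in Finzi et al. (2021). The infinitesimal generators form a basis of the Lie algebra. The generators determine the same invariant subspaces and equivariant maps as $G$.

**Transposition.** Reversing a circuit with $L$ operations and $q$ MVMs gives a circuit for the transposed map, with $O(L+nq+n)$ operations and $q$ transposed MVMs.

**Sparsification.** A nonzero polynomial of degree at most $n$ is nonzero at some point with at most $n$ nonzero coordinates. To see this, set to zero all variables outside one of its monomials.

## 4. Fast Equivariant Linear Maps

### 4.1 Replacing the Group by One Matrix

An equivariant layer intertwines every element $a$ of the group algebra $\mathbb C[G]$, so it maps eigenspaces of $\rho_1(a)$ to eigenspaces of $\rho_2(a)$. We call $a$ *separating* if its eigenvalues on $\bigoplus_\lambda U_\lambda$ are all distinct.

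For group elements $g_0,g_l,g_l'$ and scalars $|\zeta_l|=1$, define
$$b_0=g_0,\qquad b_l=\tfrac1{\sqrt2}\,(g_l+\zeta_lg_l')\,b_{l-1}.\tag{1}$$
Let $\dagger$ conjugate coefficients and invert group elements. Take $J$ such sequences $(b_{jl})_l$ and put
$$a=\sum_{j=1}^J\sum_{l=0}^{\ell}\big(c_{jl}\,b_{jl}+\bar c_{jl}\,b_{jl}^\dagger\big).\tag{2}$$
The recursion (1), with Horner's rule for the second terms, applies $a$ using $O(J\ell)$ MVMs and $O(J\ell n)$ operations.

**Lemma 1.** *Let $U_\lambda$ be inequivalent irreducible representations of any group, of total dimension at most $n$. There is a separating element (2) with $\ell=\lceil2\log_2n\rceil$ and $J=O(\log n)$. For a compact group, independent Haar random elements, uniform phases and complex Gaussian coefficients give one with probability at least $1-1/n$.*

The proof, in Appendix B, shows that each new sequence removes a constant fraction of the remaining coincidences between eigenvalues.

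### 4.2 Fast Eigenbases

**Lemma 2.** *Let $A\in\mathbb C^{n\times n}$ be similar to a diagonal matrix $D$, and let $k\ge1$ be an integer. There are invertible $\Phi,\Psi$ with $\Phi A=D\Phi$ and $A\Psi=\Psi D$, each computed by $O(k)$ MVMs with $A$ and $O(nk+n\lceil n/k\rceil\log^2n)$ operations.*

The lemma needs no assumption on spectral gaps or multiplicities. It is proved in Appendix C.

### 4.3 General Solution

**Theorem 1.** *Let $G$ be any group, let $\rho_1,\rho_2$ be completely reducible, and let $1\le k\le\lceil\sqrt n\rceil$. There are invertible matrices $\Phi,\Psi,P_{\lambda i},Q_{\lambda i}$ such that the equivariant layers are exactly*
$$W=\Psi\Big(\bigoplus_\lambda\bigoplus_{i=1}^{d_\lambda}P_{\lambda i}\,\Theta_\lambda\,Q_{\lambda i}\Big)\Phi,\qquad\Theta_\lambda\in\mathbb C^{m'_\lambda\times m_\lambda}.\tag{3}$$
*With element access, $\Phi$ and $\Psi$ are computed by $O(k\log^2n)$ MVMs and $O((n^2/k)\log^2n)$ operations. Consequently every equivariant layer has total cost at most*
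$$\boxed{\,S+O\big(n\sqrt{\mathcal T}\log^2n\big)\,}$$
*All implied constants are absolute.*

**Proof.** Take $a$ from Lemma 1 for the $U_\lambda$ occurring in $V_1\oplus V_2$, and give each $U_\lambda$ an eigenbasis of $a$. Let $F_1,F_2$ be the resulting changes of basis to irreducible coordinates. Then $F_j\rho_j(a)=D_jF_j$ with $D_j$ diagonal. Distinct pairs $(\lambda,i)$ index distinct eigenvalues, of multiplicity $m_\lambda$ in $D_1$ and $m'_\lambda$ in $D_2$.

Lemma 2 gives $\Phi$ for $\rho_1(a)$ and $\Psi$ for $\rho_2(a)$. The matrix $F_1\Phi^{-1}$ commutes with $D_1$, so it equals some $\bigoplus Q_{\lambda i}$. Likewise $\Psi^{-1}F_2^{-1}=\bigoplus P_{\lambda i}$. Substituting into $W=F_2^{-1}(\bigoplus I\otimes\Theta_\lambda)F_1$ gives (3).

Each of the $O(k)$ applications of $a$ takes $O(\log^2n)$ MVMs and $O(n\log^2n)$ operations, and $nk=O(n^2/k)$. The blocks in the middle of (3) have $S$ entries in total. For the last bound, take $k=\lceil n/\sqrt{\mathcal T}\rceil$. ∎

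Only $\Theta$ depends on the layer. If the weights change on every call, applying $P_{\lambda i}$ and $Q_{\lambda i}$ separately adds $\sum d_\lambda(m_\lambda^2+m_\lambda'^2)$ operations. When all multiplicities are at most $\sqrt n$, this sum and $S$ are both $O(n^{3/2})$.

### 4.4 Special Cases

**Fourier Transforms.** We have $F_1=(\bigoplus Q_{\lambda i})\Phi$ and $F_2^{-1}=\Psi\bigoplus P_{\lambda i}$. So every completely reducible representation with multiplicities at most $\sqrt n$ has a transform to irreducible coordinates, and an inverse transform, of cost $O(n\sqrt{\mathcal T}\log^2n)$.

**Tensor Representations.** On tensors of fixed order $p$ over $\mathbb C^d$, Kronecker structure gives $\mathcal T=O(dn)$. The overhead is $O(n^{3/2+1/(2p)}\log^2n)$, which is subquadratic for every $p\ge2$.

## 5. Using Only the Generators

**Theorem 2.** *Let $G$ be a connected Lie group with reductive Lie algebra $\mathfrak g$. Then Theorem 1 holds with generator access, using $O(k)$ MVMs, with constants depending only on $\mathfrak g$.*

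**Proof.** The enveloping algebra of a complex simple Lie algebra contains a finitely generated commutative subalgebra that is diagonalizable with simple joint spectrum on every finite dimensional irreducible representation (Feigin et al., 2010, Lemma 1 and Corollary 4).

Take its generators for each simple factor of $\mathfrak g_{\mathbb C}$. Add finitely many generators of the center of the enveloping algebra of $\mathfrak g_{\mathbb C}$. These distinguish inequivalent irreducible representations by Harish-Chandra's theorem. A generic linear combination of this commuting family is separating, and it is applied with $O_{\mathfrak g}(1)$ MVMs and $O_{\mathfrak g}(n)$ operations. Use it in the proof of Theorem 1. ∎

For arbitrary generators we have no such element. For groups such as the Euclidean or Poincaré group there may also be no irreducible basis. In Appendix D we instead replace the powers of one matrix by a tree of words in the generators. We say that $t$ vectors *generate* $V_1$ if no proper invariant subspace contains them.

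**Theorem 3.** *Let $G$ be any matrix group with $N$ generators, given by generator access.*

*(a) Let $\rho_1,\rho_2$ be arbitrary, let $V_1$ be generated by $t\le n$ vectors, and put $s=\max(t,\lceil n^{2/3}\rceil)$. Every equivariant layer is computed by $O(N(n/s)^2\log n)$ MVMs and $O(Nns^{1.05})$ operations. For $t\le n^{2/3}$ these are $O(Nn^{2/3}\log n)$ and $O(Nn^{1.7})$.*

*(b) If $\rho_1,\rho_2$ are completely reducible, every equivariant layer is computed by $O(Nn^{2/3}\log n)$ MVMs and $S+O(Nn^{1.7})$ operations, whatever the value of $t$.*

## 6. The Price of Generality

**Theorem 4.** *Let $q$ and $L$ be the numbers of MVMs and operations in a circuit.*

*(a) For every $n$ there is a unitary representation of $\mathrm{SO}(2)$ on $\mathbb C^n$ with $S=n$, and an equivariant map from it to itself, for which generator access requires*
$$L\ge\frac{n^2}{8(q+1)}-n.$$
*This holds even if transposed MVMs are allowed.*

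*(b) Let $\rho_1$ be any representation of dimension $n$, and let $\delta$ be the dimension of the Zariski closure of $\rho_1(G)$. For almost every unitary $P$, the layer $W=P$ from $\rho_1$ to $P\rho_1P^{-1}$ requires, with element access,*
$$2L+\delta q\ge\frac{n^2}{4(2q+1)^2}.$$

Part (a) gives $q\mathcal T+L=\Omega(n\sqrt{\mathcal T})$, so Theorem 2 is optimal up to logarithms for every $\mathcal T$. Part (b) gives total cost $\Omega(n^{4/3})$ whenever $\delta\le n$. This includes irreducible $\rho_1$, for which the layer has a single weight.

## 7. Discussion

The tradeoff between generality and specialization is real, but it is much smaller than dense multiplication suggests. For connected reductive Lie groups whose generators act in linear time, the worst case exponent of the overhead is exactly $3/2$.

Gaps remain for general groups with completely reducible representations and linear time actions. The exponent lies between $4/3$ and $3/2$ with element access, and between $3/2$ and $1.7$ with boundedly many generators. Theorem 3(a) gives no saving when $t$ is close to $n$.

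Our results concern exact arithmetic. We have not analyzed the time needed to build the circuits, and we report no experiments. Krylov matrices can be badly conditioned, and Theorem 3 uses asymptotically fast matrix multiplication. A numerically stable form of Lemma 2 is the main step still needed to put Theorem 1 into practice.

## A. Overview

Appendix B proves Lemma 1 and Appendix C proves Lemma 2. Appendix D develops Krylov bases for several generators and proves Theorem 3. Appendix E proves Theorem 4.

## B. Cheap Separating Elements

### B.1 Two Moments

Let $G$ be compact. Draw the elements and phases in (1) independently and uniformly, and identify $b_l$ with its matrix in the representation at hand.

**Lemma 3.** *Let $P,Q$ be orthogonal projections of rank $h\ge1$ in an irreducible unitary representation of dimension $d$. If $l\le2d/h$, then $Y=Pb_lQ$ satisfies*
$$\mathbb E\operatorname{tr}(YY^*)=\frac{h^2}d,\qquad\mathbb E\operatorname{tr}\big((YY^*)^2\big)\le\frac{7h^3}{d^2}+2^{-l}h.$$

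**Proof.** Put $A_l=b_lQb_l^*$. The law of $b_l$ is invariant under left multiplication by $G$, so the law of $A_l$ is invariant under conjugation. Writing $A=A_{l-1}$ and dropping other subscripts,
$$A_l=\tfrac12\big(gAg^*+g'Ag'^*+\bar\zeta\,gAg'^*+\zeta\,g'Ag^*\big).$$
Hence $\mathbb E\operatorname{tr}A_l=h$, and Schur's lemma gives $\mathbb EA_l=(h/d)I$. Since $YY^*=PA_lP$, the first identity follows.

Let $\mathsf F$ swap two tensor factors, and set
$$\alpha_l=\mathbb E(\operatorname{tr}A_l)^2,\qquad\beta_l=\mathbb E\operatorname{tr}(A_l^2),\qquad\gamma_l=\mathbb E\operatorname{tr}(PA_lPA_l).$$
Averaging $A_l\otimes A_l$ over $\zeta$ leaves
$$\tfrac14\big[(gAg^*+g'Ag'^*)^{\otimes2}+gAg'^*\otimes g'Ag^*+g'Ag^*\otimes gAg'^*\big].$$
The representation $g\otimes g'$ of $G\times G$ is irreducible. So $gAg^*\otimes g'Ag'^*$ averages to $(\operatorname{tr}A)^2I/d^2$, and
$$gAg'^*\otimes g'Ag^*=(g\otimes g')(A\otimes A)\mathsf F(g\otimes g')^*\,\mathsf F$$
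averages to $\operatorname{tr}(A^2)\mathsf F/d^2$. Using conjugation invariance for the remaining terms,
$$\mathbb E\,A_l\otimes A_l=\tfrac12\,\mathbb E\,A_{l-1}\otimes A_{l-1}+\frac{\alpha_{l-1}I+\beta_{l-1}\mathsf F}{2d^2}.$$
Taking traces against $I$, $\mathsf F$ and $(P\otimes P)\mathsf F$ gives
$$\alpha_l=\alpha_{l-1}+\frac{\beta_{l-1}}{2d},\qquad\beta_l=\beta_{l-1}+\frac{\alpha_{l-1}}{2d},\qquad\gamma_l=\frac{\gamma_{l-1}}2+\frac{h\alpha_{l-1}+h^2\beta_{l-1}}{2d^2}.$$
Initially $\alpha_0=h^2$, $\beta_0=h$ and $\gamma_0\le h$. Positivity of $A_l$ gives $\beta_l\le\alpha_l$. For $l\le2d/h$ we therefore have
$$\alpha_l\le h^2\Big(1+\frac1{2d}\Big)^l\le3h^2,\qquad\beta_l\le h+\frac{3h^2l}{2d}\le4h.$$
The last recursion then gives $\gamma_l\le2^{-l}h+7h^3/d^2$. ∎

Take $l=\lceil2\log_2(d/h)\rceil$, which is at most $2d/h$. The second moment is then at most $8h^3/d^2$, and Cauchy–Schwarz gives
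$$\mathbb E\operatorname{rank}Y\ge\frac{(\mathbb E\operatorname{tr}YY^*)^2}{\mathbb E\operatorname{tr}((YY^*)^2)}\ge\frac h8.\tag{4}$$

### B.2 Compact Groups

Make each $U_\lambda$ unitary, so that (2) is Hermitian. Let $\mathcal H_j$ be the real space of operators obtained from the first $j$ sequences by varying the coefficients.

We use first order perturbation theory (Kato, 1966, Chapter II). For Hermitian $H,H'$, the eigenvalues of $H+\epsilon H'$ are $z+\epsilon z'+o(\epsilon)$. Here $z$ is an eigenvalue of $H$, and $z'$ runs over the eigenvalues of the compression of $H'$ to its eigenspace.

**Within each $U_\lambda$.** Let $\nu(H)=\sum e(e-1)$, summed over the dimensions $e$ of the eigenspaces of all the restrictions $H|_{U_\lambda}$. Let $\nu_j$ be its minimum on $\mathcal H_j$. Condition on the first $j$ sequences and fix a minimizer $H$.

Inside each eigenspace $E$ of dimension $e\ge2$, choose mutually orthogonal projections $P,Q$ of rank $\lfloor e/2\rfloor\ge e/3$. For the next sequence, put $r_E=\max_l\operatorname{rank}(Pb_lQ)$. By (4), $\mathbb Er_E\ge e/24$.

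Let $H'=\sum_l(c_lb_l+\bar c_lb_l^*)$. For almost every $c$, we have $\operatorname{rank}(PH'Q)\ge r_E$ for all $E$. Indeed, a suitable minor is a nonzero polynomial when $c$ and $\bar c$ are treated as independent variables.

Since $PQ=0$, subtracting a scalar from $H'$ does not change $PH'Q$. So every eigenvalue of the compression of $H'$ to $E$ has multiplicity at most $e-r_E$. For small $\epsilon>0$, the contribution of $E$ to $\nu(H+\epsilon H')$ is therefore at most $e(e-1)-er_E$. Thus
$$\mathbb E[\nu_{j+1}\mid\text{first }j\text{ sequences}]\le\tfrac{23}{24}\,\nu_j.$$
As $\nu_0\le n^2$, after $O(\log n)$ sequences we have $\nu_j=0$ with probability at least $1-1/(2n)$.

**Between different $U_\lambda$.** Now choose $H\in\mathcal H_j$ with $\nu(H)=0$ and with as few pairs of equal eigenvalues as possible. Such a pair has unit eigenvectors $u\in U_\lambda$ and $u'\in U_\mu$, with $\lambda\ne\mu$ and, say, $d=d_\lambda\le d_\mu$.

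For the next sequence take $l=\lceil2\log_2d\rceil$, and put $X=u^*b_lu$ and $X'=u'^*b_lu'$. Left invariance and Schur orthogonality give $\mathbb EX\overline{X'}=0$. Lemma 3 with $h=1$ gives $\mathbb E|X|^2=1/d$ and bounds both $\mathbb E|X|^4$ and $\mathbb E|X'|^4$ by $8/d^2$. Hence
$$\Pr(X\ne X')\ge\frac{(\mathbb E|X-X'|^2)^2}{\mathbb E|X-X'|^4}\ge\frac{1/d^2}{128/d^2}=\frac1{128}.$$
When $X\ne X'$, almost every $c$ gives $u^*H'u\ne u'^*H'u'$, and the pair separates in $H+\epsilon H'$. Small perturbations create no new equalities. The minimum number of equal pairs thus shrinks by a factor of at least $127/128$ in expectation.

After $O(\log n)$ further sequences, $\mathcal H_J$ contains a separating element, with total failure probability at most $1/n$. The discriminant of the characteristic polynomial is then a nonzero polynomial on $\mathcal H_J$, so almost every choice of coefficients works.

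### B.3 Arbitrary Groups

Let $\overline G$ be the Zariski closure of the image of $G$ in $\mathrm{GL}(\bigoplus U_\lambda)$. It has a faithful completely reducible representation. It is therefore reductive and contains a Zariski dense compact subgroup $K$ (Onishchik and Vinberg, 1990, Chapter 5). By density, the $U_\lambda$ remain irreducible and inequivalent for $K$.

Section B.2 gives a separating element (2) over $K$. Fix its scalars. Its discriminant is a regular function of the finitely many group elements involved, and is not identically zero on the corresponding power of $\overline G$. By density it is nonzero for some choice of elements from $G$. This proves Lemma 1. ∎

## C. Krylov Method for Fast Eigenbases

Adding a multiple of the identity, we may assume $A$ is invertible. Put $s=\lceil n/k\rceil$. Call an eigenvalue *heavy* if its multiplicity exceeds $s$, and *light* otherwise. There are fewer than $k$ heavy eigenvalues. Let $p(x)$ be the product of $x-z$ over them.

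Let the $n'$ columns of $E$ be any basis of light eigenvectors, so that $AE=ED_0$ with $D_0=\operatorname{diag}(z_1,\dots,z_{n'})$. Let $E^+$ be the left inverse of $E$ that vanishes on the heavy eigenspaces. We first compute $E$ and $E^+$ within the stated budget.

**A sparse Krylov basis.** List equal eigenvalues consecutively, and divide the indices into $s$ classes by their residue modulo $s$. Class $\sigma$ has $k_\sigma\le k$ members, and their eigenvalues are distinct. For $B=[v_1,\dots,v_s]\in\mathbb C^{n\times s}$ define
$$K=[A^jv_\sigma]_{\sigma\le s,\ 0\le j<k_\sigma},\qquad\Omega=E^+p(A)K.$$
If $v_\sigma$ is the sum of the eigenvectors in class $\sigma$, then up to reordering $\Omega$ is a direct sum of Vandermonde matrices, with rows scaled by $p(z_i)\ne0$. So $\det\Omega$ is a nonzero polynomial of degree $n'$ in $B$.

By sparsification, choose $B$ with at most $n$ nonzero entries and $\Omega$ invertible. The image of $p(A)$ is the image of $E$, so
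$$E=p(A)\,K\,\Omega^{-1}.$$
Horner's rule applies $K$ and $p(A)$ with $O(k)$ MVMs and $O(nk)$ operations.

**Inverting $\Omega$.** Let $Z$ be the direct sum of nilpotent shifts of sizes $k_\sigma$. The columns of $\Omega$ are $D_0^jE^+p(A)v_\sigma$, so $D_0\Omega-\Omega Z$ has at most $s$ nonzero columns. Multiplying on both sides by $\Omega^{-1}$ shows that
$$\Omega^{-1}D_0-Z\Omega^{-1}=\sum_{\sigma=1}^sf_\sigma h_\sigma^\top$$
for some vectors $f_\sigma,h_\sigma$. Since $Z^k=0$, telescoping gives
$$\Omega^{-1}x=\sum_{\sigma=1}^s\sum_{j<\min(k,n')}\big(h_\sigma^\top D_0^{-j-1}x\big)\,Z^jf_\sigma.$$
For fixed $\sigma$, the scalars in parentheses are the first Taylor coefficients in $y$ of $\sum_ih_{\sigma i}x_i/(z_i-y)$. Adding these fractions along a binary tree with FFT multiplication, and then multiplying by the precomputed inverse series of the denominator, takes $O(n\log^2n)$ operations.

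The sum over $j$ is one truncated polynomial product in each block of $Z$, and takes $O(n\log n)$ operations in all. So $\Omega^{-1}$ costs $O(sn\log^2n)$, and $E$ is within budget.

The columns of $(E^+)^\top$ are a basis of light eigenvectors of $A^\top$. Applying the same construction and transposing gives a circuit for $E^+$ that uses MVMs with $A$.

**Heavy eigenvalues.** The spectral projection for a heavy $z$ is $(I-EE^+)L_z(A)$, where $L_z$ is its Lagrange polynomial on the heavy eigenvalues. Choose standard basis vectors that this projection maps to a basis of the eigenspace, and let them be the columns of $C_z$. Define
$$\Psi\big(x_0,(x_z)_z\big)=Ex_0+(I-EE^+)\sum_zL_z(A)C_zx_z.$$
Up to ordering of coordinates, $\Psi$ is invertible and $A\Psi=\Psi D$. The vectors $C_zx_z$ have at most $n$ nonzero entries in total. Collecting powers of $A$ and using Horner's rule therefore evaluates the sum with $O(k)$ MVMs and $O(nk)$ operations.

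Finally, construct $\Psi$ for $A^\top$ and transpose it to obtain $\Phi$. ∎

## D. Krylov Method for Several Generators

### D.1 Trees of Words

Let $A_1,\dots,A_N$ act on $\mathbb C^n$. For a word $w=i_1\cdots i_l$ write $A_w=A_{i_1}\cdots A_{i_l}$. A *tree* is a nonempty finite set $\mathcal W$ of words closed under prefixes. For $B\in\mathbb C^{n\times s}$ define
$$K_{\mathcal W}(B):(\mathbb C^s)^{\mathcal W}\to\mathbb C^n,\qquad c\mapsto\sum_{w\in\mathcal W}A_wBc_w.$$
Given the vectors $Bc_w$, the recursion $y_w=Bc_w+\sum_{wi\in\mathcal W}A_iy_{wi}$ evaluates this map with $|\mathcal W|-1$ MVMs and $O(n|\mathcal W|)$ operations.

**Lemma 4.** *If $s$ vectors generate $\mathbb C^n$, then $K_{\mathcal W}(B)$ is surjective for some $B$ and some tree with $|\mathcal W|\le2+(Nn/s)\ln n$.*

**Proof.** The case $s\ge n$ is trivial. Otherwise take the entries of $B$ algebraically independent over the field generated by the entries of the $A_i$. Then $K_{\mathcal W}(B)$ has the largest possible rank for every $\mathcal W$, and the columns of $B$ generate $\mathbb C^n$.

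Let $\Xi_{\mathcal W}$ be the space of row vectors annihilating the image of $K_{\mathcal W}(B)$, and let $\nu=\dim\Xi_{\mathcal W}$. Suppose $\nu>0$. We show that adding one word to the tree lowers $\nu$ by at least $s\nu/(Nn)$. Iterating this proves the lemma.

If $X$ has maximal rank in a linear space of matrices, then every $X'$ in that space maps $\ker X$ into $\operatorname{im}X$. Otherwise $X+\epsilon X'$ would have larger rank for small $\epsilon\neq0$. Apply this with $X'=K_{\mathcal W}(B')$, where $B'$ is arbitrary in column $\sigma$ and zero elsewhere. We obtain
$$\sum_wc_w[\sigma]\,\xi A_w=0\qquad\text{for all }c\in\ker K_{\mathcal W}(B),\ \ \xi\in\Xi_{\mathcal W},\ \ \sigma\le s.\tag{5}$$
Consider the maps $\xi\mapsto\xi A_w$ on $\Xi_{\mathcal W}$, for $w\in\mathcal W$. Let $w_1,\dots,w_\tau$ index a basis of their span. By (5), each of the $s$ coordinates of a kernel vector is a linear relation among these maps. The kernel thus has codimension at least $s\tau$, so $\tau\le n/s$.

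Suppose that adding any one word $w=w_ji\notin\mathcal W$ lowers $\nu$ by less than $s\nu/(Nn)$. This is less than $s$, so for $\mathcal W'=\mathcal W\cup\{w\}$ there is a kernel vector with $c_w\ne0$. By (5) for $\mathcal W'$,
$$\xi A_{w_j}A_i\in\operatorname{span}\{\xi A_{w'}:w'\in\mathcal W\}\qquad\text{for all }\xi\in\Xi_{\mathcal W'}.$$
There are at most $N\tau\le Nn/s$ such subspaces $\Xi_{\mathcal W'}$, each of codimension less than $s\nu/(Nn)$ in $\Xi_{\mathcal W}$. They therefore share a nonzero $\xi\in\Xi_{\mathcal W}$.

For this $\xi$, the space $\operatorname{span}\{\xi A_w:w\in\mathcal W\}$ is spanned by the $\xi A_{w_j}$, so it is invariant under every $A_i$. It contains $\xi$ and annihilates $B$. Hence $\xi A_wB=0$ for all words $w$, contradicting that the columns of $B$ generate $\mathbb C^n$. ∎

### D.2 Proof of Theorem 3(a)

Let $A_i$ and $A_i'$ be the generator matrices on $V_1$ and $V_2$. Put $u=\lceil N(n/s)\log n\rceil$. Part (a) is the case $Z=I$ of the next lemma.

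**Lemma 5.** *Let $n^{2/3}\le s\le n$. Let $Z$ be a matrix such that $\ker Z\subseteq V_1$ is invariant and $V_1/\ker Z$ is generated by $s$ vectors. Suppose any $n$ entries of $Zx$ can be computed with $O(u)$ MVMs and $O(nu)$ operations. Then every equivariant $W$ vanishing on $\ker Z$ is computed within the bounds of Theorem 3(a).*

**Proof.** Apply Lemma 4 to the quotient and lift $B$ to $V_1$. Some columns of $K_{\mathcal W}(B)$, with $|\mathcal W|=O(u)$, form a basis modulo $\ker Z$. Let $X$ be the matrix of these columns. The basis condition is the nonvanishing of a polynomial of degree at most $n$ in $B$, so we may take $B$ to have at most $n$ nonzero entries.

The matrix $ZX$ has full column rank. Choose rows $Z_0$ of $Z$ such that $Z_0X$ is square and invertible. Writing an input as $Xc$ plus an element of $\ker Z$ shows that
$$W=(WX)\,(Z_0X)^{-1}\,Z_0.$$
Both $Z_0$ and $Z_0X$ take $O(u)$ MVMs and $O(nu)$ operations.

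Every invertible complex matrix acquires distinct eigenvalues after multiplication by a suitable invertible diagonal matrix $\Gamma$ (Choi et al., 2012). Apply Lemma 2 to $A=Z_0X\Gamma$ with $k=\lceil n/s\rceil$. The matrix $\Psi^{-1}A^{-1}\Phi^{-1}$ commutes with $D$ and is therefore diagonal. So $(Z_0X)^{-1}=\Gamma A^{-1}$ takes $O(ku)$ MVMs and $O(knu+ns\log^2n)$ operations. This is within the bounds because $(n/s)^2\le s$.

By equivariance, $WX$ consists of columns of the Krylov map for the $A_i'$ with the precomputed block $WB$. It remains to form all the vectors $(WB)c_w$. This is a product of an $n\times s$ matrix with an $s\times O(u)$ matrix.

Since $u=O(N\sqrt s\log n)$, it splits into $O((n/s)N\log n)$ products of an $s\times s$ matrix with an $s\times\lfloor\sqrt s\rfloor$ matrix. Each has a bilinear algorithm with $O(s^{2.047})$ operations (Le Gall, 2012, Table 1), which becomes a linear circuit when one factor is fixed. The total is $O(Nns^{1.05})$. ∎

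### D.3 Proof of Theorem 3(b)

Let $s=\lceil n^{2/3}\rceil$, and call $\lambda$ *heavy* if $\max(m_\lambda,m'_\lambda)>sd_\lambda$. Let $\Pi_j$ be the equivariant projection of $V_j$ onto its other isotypic components. Its image is a quotient of $s$ copies of the cyclic representation $\bigoplus\operatorname{End}(U_\lambda)$, so it is generated by $s$ vectors. If no $\lambda$ is heavy, part (a) applies.

Otherwise, by the density theorem, the words span the algebra $R=\bigoplus_{\lambda\text{ heavy}}\operatorname{End}(U_\lambda)$, which has dimension at most $2n/s$. Greedy selection in degree-lexicographic order gives a basis $\mathcal B$ of $R$ consisting of words and closed under subwords. Thus all $A_wx$ and $A_iA_wx$ with $w\in\mathcal B$ are found with $O(u)$ MVMs.

**The light part.** Let $Zx$ list, for each $i$ and $w\in\mathcal B$, the difference between $A_iA_wx$ and the result of applying to $x$ the expansion of the word $iw$ in $\mathcal B$. Each entry costs $O(n/s)$ further operations.

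The map $Z$ vanishes on the heavy components. Conversely, if $Zx=0$, induction on length shows that every word acts on $x$ as its expansion in $\mathcal B$ does. The projection $\Pi_1$ is a combination of words that is zero in $R$, so $\Pi_1x=0$. Hence $\ker Z=\ker\Pi_1$. Lemma 5 now applies to $W\Pi_1$ and $\Pi_1$, and in the same way to $\Pi_2$.

**The heavy part.** Let $e^\lambda_{ij}$ be the matrix units of $R$, written as combinations of words in $\mathcal B$. For $x'=(I-\Pi_1)x$,
$$Wx'=\sum_{\lambda,i}e^\lambda_{i1}\,W\,e^\lambda_{1i}x'.$$
Each $e^\lambda_{1i}x'$ lies in a fixed space of dimension $m_\lambda$, so it is determined by $m_\lambda$ of its coordinates. Computing these coordinates for all $(\lambda,i)$ takes $O(nu)$ operations.

Each $We^\lambda_{1i}x'$ lies in the image of $e^\lambda_{11}(I-\Pi_2)$. It therefore equals $e^\lambda_{11}(I-\Pi_2)y_{\lambda i}$ for a vector $y_{\lambda i}$ supported on a fixed set of $m'_\lambda$ coordinates. An $m'_\lambda\times m_\lambda$ matrix gives $y_{\lambda i}$, at a total cost of at most $S$. Finally,
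$$Wx'=(I-\Pi_2)\sum_{\lambda,i}e^\lambda_{i1}y_{\lambda i}.$$
The $y_{\lambda i}$ have at most $n$ nonzero entries in total. Collecting the coefficient of each word and using the tree recursion evaluates the sum with $O(u)$ MVMs and $O(nu)$ operations. ∎

## E. Lower Bounds

A circuit consists of a wiring, $2L$ constants and, with element access, $q$ group elements. In each part we bound the dimension of the set of instances on which one fixed circuit is correct.

### E.1 Generator Access

Let $\mathcal O$ be the conjugacy class of $\operatorname{diag}(1,\dots,n)$. It is an irreducible variety of dimension $n^2-n$, and its Hermitian members are Zariski dense. Each Hermitian $A\in\mathcal O$ defines a unitary representation $\theta\mapsto e^{i\theta A}$ of $\mathrm{SO}(2)$ with all multiplicities one. Its generator is $H=iA$, and $W=H^{-1}$ is equivariant.

Fix a circuit, and let $\mathcal Z$ be an irreducible component of the set of invertible $H$ for which it computes $H^{-1}$. Put $r=\lfloor n/(2q+2)\rfloor$. We claim that
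$$\dim\mathcal Z\le n^2-rn/2.\tag{6}$$

Let $H$ be the generic point of $\mathcal Z$, so that its entries generate a field of transcendence degree $\dim\mathcal Z$ over $\mathbb C$. We reveal $H$ gradually. We keep $y$ linearly independent right queries $u$ with their answers $Hu$, and $y'$ independent left queries $\eta$ with their answers $\eta H$. Let $\mathbb K$ be the field generated over $\mathbb C$ by their entries.

Every new query will have entries in $\mathbb K$. If it depends linearly on the recorded queries on its side, its answer already has entries in $\mathbb K$. Otherwise we record it.

A new right answer satisfies the $y'$ independent equations $\eta(Hu)=(\eta H)u$ over $\mathbb K$. It thus raises the transcendence degree by at most $n-y'$. A new left answer raises it by at most $n-y$. In each case the bound equals the decrease in $(n-y)(n-y')$.

Perform $r$ rounds. In each, choose a standard basis vector $v$ outside the span of the right answers. Run the circuit on $v$, processing its queries as above, and treat its output $H^{-1}v$ as one more right query. At some step $v$ enters the span of the right answers, and we end the round there.

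The answer recorded at that step lies in the span of $v$ and the $y$ earlier right answers. It therefore raises the transcendence degree by at most $y+1$. At most $r(q+1)\le n/2$ queries are recorded over all rounds, so $y+1\le(n-y')-n/2$. Each round thus saves $n/2$ against the general bound.

Finish by querying standard basis vectors until $y=n$, at which point $\mathbb K$ contains every entry of $H$. The general bounds sum to $n^2$, which proves (6).

Now let the constants vary. A fixed wiring succeeds on a constructible set of dimension at most $2L+n^2-rn/2$. If $L<n^2/(8(q+1))-n$, this is less than $n^2-n$. Only finitely many wirings satisfy that inequality, so some Hermitian $A\in\mathcal O$ defeats them all. ∎

### E.2 Element Access

Fix a wiring, its constants, and matrices $X_1,\dots,X_q$ in the Zariski closure of $\rho_1(G)$. The $i$th MVM applies either $X_i$ or $PX_iP^{-1}$. Let $\mathcal Z$ be the set of invertible $P$ for which the circuit computes $P$.

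Along a tangent vector $PY$, the matrix $PX_iP^{-1}$ has derivative $P(YX_i-X_iY)P^{-1}$. Differentiating the circuit shows that tangent vectors to $\mathcal Z$ satisfy
$$\Lambda(Y):=Y-\sum_iR_i(YX_i-X_iY)R_i'=0$$
for some matrices $R_i,R_i'$. Thus $\Lambda(Y)=\sum_{j=1}^\kappa E_jYF_j$ with $\kappa=2q+1$, and $\Lambda(I)=I$. We show that $\operatorname{rank}\Lambda\ge p^2$, where $p=\lceil n/(2\kappa)\rceil$.

Take columns $y_1,\dots,y_p$ and rows $\eta_1,\dots,\eta_p$ whose entries are algebraically independent over the field generated by the entries of the $E_j,F_j$. Let $\mathcal N_{ab}$ be the space of sums $X+X'$ in which

- the columns of $X$ lie in $\operatorname{span}\{E_jy_{a'}:a'<a,\ j\le\kappa\}$, and
- the rows of $X'$ lie in $\operatorname{span}\{\eta_{b'}F_j:b'<b,\ j\le\kappa\}$.

Its members have rank at most $2(p-1)\kappa<n$, so $\Lambda(I)\notin\mathcal N_{ab}$. The bilinear map $(y,\eta)\mapsto\Lambda(y\eta)$ is therefore nonzero modulo $\mathcal N_{ab}$. By algebraic independence, $\Lambda(y_a\eta_b)\notin\mathcal N_{ab}$.

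On the other hand, $\Lambda(y_{a'}\eta_{b'})\in\mathcal N_{ab}$ whenever $a'<a$ or $b'<b$. Listing the pairs lexicographically shows that the $p^2$ matrices $\Lambda(y_a\eta_b)$ are linearly independent. Hence $\dim\mathcal Z\le n^2-p^2$.

Letting the constants and the $X_i$ vary, a fixed wiring succeeds on a constructible set of dimension at most $2L+\delta q+n^2-p^2$. If $2L+\delta q<p^2$, this set meets the unitary group in measure zero. There are countably many wirings, and $p^2\ge n^2/(4(2q+1)^2)$, which proves the bound. ∎
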